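# Optimize, Then Rarely Overshoot: Almost Greedy Fictitious Play Without a Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious Play converges at rate $\mathcal O(1/T)$ in continuous time, yet in discrete time its rate can be an arbitrarily slow polynomial. Markakis and Santorinaios recently proposed choosing its stepsizes by line search, and stated a rate of $\mathcal O(1/(\kappa_A T))$ for a game-dependent number $\kappa_A$ that they could not bound. We remove this dependence. Our variant starts at a random profile, steps exactly to the next change of best response, and occasionally overshoots by a random amount. In every $m\times n$ zero-sum game, its last iterate has duality gap $\mathcal O(mn\operatorname{rank}(A)\log T/T)$ with high probability. If the equilibrium is unique, the factor $\log T$ can be replaced by a constant. We also prove that no stepsize rule has a worst-case rate better than $\max\{m,n\}/T$.

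## 1 Introduction

Zero-sum games can be solved by linear programming, but their role in machine learning has sustained interest in methods with cheap iterations. Among the oldest is Fictitious Play (Brown, 1951). Each player finds a pure best response to the opponent's current mixed strategy and moves toward it with stepsize $1/(t+1)$.

It is natural to ask how much can be gained by changing only the stepsize. *Almost Greedy Fictitious Play* (AGFP), due to Markakis and Santorinaios (2026), takes the stepsize in $[\delta,1]$ that minimizes the duality gap. Their main theorem states that, for small enough $\delta$, AGFP reaches an $\mathcal O(\sqrt{\delta/\kappa_A})$-Nash equilibrium at rate $\mathcal O(1/(\kappa_AT))$. Their experiments suggest a rate of $\max\{m,n\}/T$.

There are two obstacles to an unconditional result. The first is $\kappa_A$. It is defined as the supremum, over non-equilibrium profiles, of the smaller of the two players' best-response margins divided by the duality gap. The proof uses it as a lower bound on this ratio, which requires the infimum. The infimum is zero already in Matching Pennies: for $A=I_2$, $x=e_1$ and $y=(\frac12+s,\frac12-s)$, the ratio is $2s/(\frac12+s)$. Steps can be arbitrarily short, so their length has to be controlled on average.

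The second obstacle is best seen in an example. Add a safe action 4 and a losing action 5 to Rock-Paper-Scissors:

$$
A_{ij}=\frac{1+B_{ij}}2,\qquad
B=\begin{pmatrix}0&-1&1&-2/7&1\\ 1&0&-1&-2/7&1\\ -1&1&0&-2/7&1\\ 2/7&2/7&2/7&0&1\\ -1&-1&-1&-1&0\end{pmatrix}.\tag{1}
$$

Table 1 shows AGFP on this game with lexicographic tie-breaking. The line search keeps following actions that have ceased to be best responses, and the gap converges to $2/7$ (Observation 2).

| $t$ | Stepsize | $x_t=y_t$ | Duality gap |
|---|---|---|---|
| 0 | | $(4,1,2,0,7)/14$ | $9/14$ |
| 1 | $1/3$ | $(4,8,2,0,7)/21$ | $11/21$ |
| 2 | $2/5$ | $(4,8,16,0,7)/35$ | $3/7$ |
| 3 | $4/9$ | $(32,8,16,0,7)/63$ | $23/63$ |

*Table 1: AGFP on game (1), for any $\delta\le1/3$.*

This suggests ending each step when a best response changes, and using noise to stop such changes from becoming too frequent.

### 1.1 Contributions

We call the resulting method *Randomized Almost Greedy Fictitious Play*. As in AGFP, both players move toward exact pure best responses with a common stepsize. For every $A\in[0,1]^{m\times n}$, Theorem 1 bounds the duality gap $\psi$ of the last iterate, with high probability, by

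$$
\psi(z_T)=\mathcal O\!\left(\frac{mn\operatorname{rank}(A)\log T}{T}\right).
$$

The hidden constant is absolute and no nondegeneracy is assumed. If the equilibrium is unique, the rate is $\mathcal O(1/T)$, and the conditioning of the game enters only through a logarithm. To our knowledge, this is the first stepsize rule for Fictitious Play with a proven $\tilde{\mathcal O}(1/T)$ rate in all zero-sum games. Corollary 1 dispenses with knowledge of the horizon at the cost of one more logarithm.

Our line search differs from that of AGFP in general. The two agree once the gap is small, and they agree throughout in win-lose games (Observation 1).

We then show that little room is left. No stepsize rule beats $1/T$ in any game whose equilibrium is unique and not pure (Theorem 2). None beats $m/T$ in a certain $m\times3$ game (Theorem 3), where Theorem 1 is therefore tight up to the logarithm. Finally, if the noise is placed on the players' scores instead of the stepsize, the rate becomes $\mathcal O((m+n)\log T/T)$ in every game (Theorem 4). Up to the logarithm, this is the rate observed experimentally for AGFP.

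### 1.2 Related Work

Robinson (1951) proved that Fictitious Play converges in zero-sum games, and Shapiro (1958) extracted the rate $\mathcal O(T^{-1/(m+n-2)})$ from her argument. Karlin's conjectured rate $\mathcal O(T^{-1/2})$ holds for diagonal matrices under fixed tie-breaking (Abernethy et al., 2021). It fails under adversarial tie-breaking (Daskalakis and Pan, 2014) and even without ties (Wang, 2025). Most recently, Abernethy et al. (2026) constructed games with rate $\Theta(T^{-1/k})$ for every integer $k\ge2$.

Among variants, the closest to ours is AGFP. The step to the first change of best response already appears in Lemmas 1 and 2 of Markakis and Santorinaios (2026). Our tie-breaking rule extends one that they suggest for Rock-Paper-Scissors. Zhang et al. (2022) choose weights greedily in regret minimization, and Gidel et al. (2017) analyze saddle-point Frank-Wolfe under strong convexity assumptions. Anticipatory and optimistic variants (Cloud et al., 2023; Lazarsfeld et al., 2025) change the point to which the players respond.

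Methods that use proximal steps have better guarantees, such as $\mathcal O(\log(mn)/T)$ (Nemirovski, 2004) or an instance-dependent linear rate (Wei et al., 2021). Theorems 2 and 3 show that stepsizes alone cannot give Fictitious Play either one.

In continuous time, the rate $\mathcal O(1/T)$ is due to Harris (1998). It does not bound the number of best-response changes, which is what our algorithm pays for. Van Strien (2009) showed that, in generic games with a completely mixed equilibrium, the continuous dynamics induce a Hamiltonian flow with volume-preserving transition maps; see also Ostrovski and van Strien (2010). Volume preservation is our starting point, and we prove the version we need for all games. Our use of it resembles the entropy compression argument of Moser (2009). The perturbations in Theorem 4, and the memorylessness argument used there, come from Kalai and Vempala (2005).

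## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, $e_i$ for its vertices, and $K=\Delta_m\times\Delta_n$ for the set of profiles. The row player maximizes $x^\top Ay$, where $A\in[0,1]^{m\times n}$. After deleting duplicates, we may assume that the rows are distinct, the columns are distinct, and $m,n\ge2$. Let $\gamma_A$ be the smallest positive difference between two entries in the same row or column. Arithmetic is exact throughout.

**Definition 1 (Duality gap).** The duality gap of $z=(x,y)\in K$ is
$$\psi(z)=\max_i(Ay)_i-\min_j(A^\top x)_j.$$

The function $\psi$ is convex, takes values in $[0,1]$, and vanishes exactly at Nash equilibria. If $\psi(z)\le\epsilon$, then $z$ is an $\epsilon$-Nash equilibrium.

### 2.1 Fictitious Play

**Definition 2 (Run).** A *run* of Fictitious Play with stepsizes $\eta_t\in[0,1]$ is a sequence
$$z_t=(1-\eta_t)z_{t-1}+\eta_t(e_{i_t},e_{j_t}),$$
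where $i_t$ and $j_t$ are best responses to $y_{t-1}$ and $x_{t-1}$, respectively.

We will work with cumulative scores. A *state* is a vector $Z=(U,V,w)\in\mathbb R^m\times\mathbb R^n\times\mathbb R$, and $w=w(Z)$ is its *weight*. Put

$$
\pi(x,y)=(Ay,A^\top x,1),\qquad v_{ij}=\pi(e_i,e_j),\qquad G(Z)=\max_iU_i-\min_jV_j .
$$

A profile $z$ with weight $w>0$ has state $Z=w\pi(z)$, and then $G(Z)=w\psi(z)$. The step $Z\mapsto Z+sv_{ij}$, of *length* $s$, corresponds to the stepsize $\eta=s/(w+s)$.

The *cell* of a pair $(i,j)$ is the convex cone on which $U_i$ is maximal and $V_j$ is minimal. Its *open cell* is the part on which both extrema are strict. From a state in this cell, the direction $v_{ij}$ stays in the cell for length

$$
\tau=\min\left\{\min_{a:\,A_{aj}>A_{ij}}\frac{U_i-U_a}{A_{aj}-A_{ij}},\ \min_{b:\,A_{ib}<A_{ij}}\frac{V_b-V_j}{A_{ij}-A_{ib}}\right\},\tag{2}
$$

where $\min\emptyset=\infty$. We call the step of length $\tau$ *greedy*. If $\tau=\infty$, neither player has a profitable deviation from $(e_i,e_j)$, so this profile is an equilibrium.

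## 3 Randomized Almost Greedy Fictitious Play

Algorithm 1 takes greedy steps, except that it overshoots in $R$ randomly marked iterations. After initialization, each iteration uses $\mathcal O(m+n)$ operations. All random draws are independent.

> **Algorithm 1: Randomized Almost Greedy Fictitious Play**
>
> **Input:** Matrix $A$.
> **Parameters:** Integers $T\ge R\ge1$. Set $N=\lfloor T/R\rfloor$ and $\delta=1/R$.
>
> 1. Draw $z_0\in K$ and $w_0\in[1,2]$ uniformly. Set $Z_0=w_0\pi(z_0)$.
> 2. Draw $k_1,\dots,k_R\in[N]$ uniformly. Mark iteration $k_1+\dots+k_\ell$ for each $\ell\in[R]$.
> 3. For $t=1,\dots,T$:
>    - Pick best responses $(i,j)$ at $Z_{t-1}$. Break ties in favor of an action that does best against the opponent's previous action, and otherwise by index.
>    - Set $s=\tau$ as in (2). If $s=\infty$, return $(e_i,e_j)$.
>    - If $t$ is marked, add a uniform draw from $[0,\delta]$ to $s$.
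>    - Set $Z_t=Z_{t-1}+sv_{ij}$, $w_t=w_{t-1}+s$ and $\eta_t=s/w_t$.
>    - Set $z_t=(1-\eta_t)z_{t-1}+\eta_t(e_i,e_j)$.
> 4. Return $z_T$.

After an early return, we define all later iterates to be the equilibrium that was found.

### 3.1 Convergence Analysis

Since $\psi=G/w$, we need to keep $G$ bounded while making $w$ large. The first task is deterministic.

**Lemma 1 (Cost of overshooting).** *If $Z$ lies in the cell of $(i,j)$, then for every $s\ge0$,*
$$\gamma_A(s-\tau)_+\le G(Z+sv_{ij})-G(Z)\le(s-\tau)_+ .$$

*Proof.* Within the cell, $G=U_i-V_j$, and both terms grow at rate $A_{ij}$. This settles $s\le\tau$. For $s>\tau$, the upper bound holds because $G$ is sublinear and $G(v_{ij})\le1$.

For the lower bound, suppose that row $a$ attains the minimum in (2). Then $U_a-V_j$ is at most $G$, equals $G(Z)$ at $s=\tau$, and grows at rate $A_{aj}-A_{ij}\ge\gamma_A$. The case of a column is symmetric. ∎

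Consequently, Algorithm 1 always satisfies
$$G(Z_t)\le2+R\delta=3.\tag{3}$$

Let $z(\eta)$ be the profile reached with stepsize $\eta$. By Lemma 1, a finite greedy step is the largest minimizer of $\psi(z(\eta))/(1-\eta)$, whereas AGFP minimizes $\psi(z(\eta))$. The difference disappears near equilibrium.

**Observation 1 (Agreement with AGFP).** *Suppose $0<\psi(z_{t-1})<\gamma_A$. Then $\eta_t$ is the unique minimizer of $\psi(z(\eta))$ on $[\delta_t,1]$, where $\delta_t=\eta_t$ if $t$ is marked and $\delta_t=0$ otherwise. The gap is below $\gamma_A$ whenever $w_{t-1}>3/\gamma_A$. If $A$ has entries in $\{0,1\}$, it is almost surely below $\gamma_A$ at every iteration.*

*Proof.* The ratio $G/w$ decreases strictly up to length $\tau$. Afterwards $G$ has slope at least $\gamma_A>G/w$, so the ratio starts to increase. Convexity of $\psi$ gives the first claim, and (3) gives the second. In a win-lose game $\gamma_A=1$, and the iterates are almost surely completely mixed. A gap of 1 would then require both an all-ones row and an all-zeros column. ∎

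To show that $w$ grows, we follow the probability density of the state. Greedy steps preserve volume, and an overshoot after many short steps lowers the density. Only a limited volume of states has small weight, so the probability of remaining among them soon becomes negligible.

Algorithm 1 moves in $H_A=\operatorname{span}\{v_{ij}\}$. In the next three lemmas, $H$ denotes either $H_A$ or the whole space $\mathbb R^{m+n+1}$, with Lebesgue measure. The second case is needed only for Theorem 4.

A *row wall* is a set $\{Z\in H:U_i=U_a\}$ with $i\ne a$. A *column wall* is a set $\{Z\in H:V_j=V_b\}$ with $j\ne b$. Walls are hyperplanes of $H$ because rows and columns are distinct. Walls that coincide as sets are counted once.

No wall containing a state of positive weight has both types. This is clear in the whole space. If $U_i-U_a=c(V_j-V_b)$ on $H_A$, evaluating at every $v_{i'j'}$ shows that $A_{ij'}-A_{aj'}$ does not depend on $j'$. The wall is then $\{w=0\}$.

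Starting from $Z$, take only greedy steps, with the tie-breaking rule of Algorithm 1. Let $v^k$ be the direction of step $k$, and let $Z^k$ be its endpoint if the step is finite. Extend step $k$ to a line, and let $Q^k=Q^k(Z)$ be the point of that line with weight $w(Z)$. We call $Z$ *generic* if $w(Z)>0$, $Z$ lies on no wall, and every $Z^k$ lies on exactly one wall.

**Lemma 2 (Generic trajectories).** *Almost every state of positive weight is generic. For generic $Z$, each step $k$ has the following properties.*

*(a) It has positive length and, apart from its endpoints, lies in the open cell of its pair.*

*(b) If it is finite, exactly two open cells are adjacent to $Z^k$, namely those of steps $k$ and $k+1$.*

*(c) $Q^k=MZ$ for a linear map $M:H\to H$ of determinant 1, which depends only on the first $k$ pairs and the first $k-1$ walls.*

*Proof.* Let $Z$ have positive weight and lie on no wall. Assume inductively that step $k$ starts into the open cell of its pair $(i,j)$ and that (c) holds for $k$. Both statements hold for $k=1$, with $Q^1=Z$.

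Each inequality defining the cell is affine along the step, holds on the whole step, and is strict near its start. This gives (a).

Suppose that the step is finite and that a row $a$ attains the minimum in (2); columns are symmetric. Then $Z^k$ lies on the wall $\{L=0\}$, where
$$L=\frac{U_a-U_i}{A_{aj}-A_{ij}},\qquad\text{and}\qquad L(v_{i'j})=1\ \text{ for every }i'.\tag{4}$$

Assume that no other wall contains $Z^k$. Near $Z^k$, each side of the wall then lies in a single open cell. The side $L<0$ belongs to $(i,j)$. The side $L>0$ belongs to a pair $(i',j)$ with $i'\ne i$, since no column wall is crossed. The tie-breaking rule selects the best responses at $Z^k+\epsilon v^k$ for small $\epsilon>0$, which are $(i',j)$. By (4), step $k+1$ starts into their open cell. This proves (b).

With $s=w(Z^k)-w(Z)$, we have $Q^k=Z^k-sv^k$ and $Q^{k+1}=Z^k-sv^{k+1}$. Since $L(Q^k)=-s$,
$$Q^{k+1}=Q^k+L(Q^k)(v^{k+1}-v^k).$$
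This linear map has determinant $1+L(v^{k+1}-v^k)=1$, which completes the induction.

If instead $Z^k$ is the first endpoint lying on two walls, then $MZ=Q^k$ belongs to the sum of their intersection and the line $\mathbb Rv^k$. This sum is a proper subspace of $H$. There are countably many choices of $k$, pairs and walls, so such states $Z$ form a null set. ∎

Each generic trajectory can also be reconstructed from its end. We use this in the following form.

**Lemma 3 (Reversibility).** *Fix a pair $p$. Let $S_{k,p}$ be the set of generic states whose $k$-th step is finite and uses $p$. For every measurable $F\ge0$,*
$$\sum_{k\ge1}\int_{S_{k,p}}F(Q^k(Z))\,dZ\le\int_HF(Q)\,dQ .$$

*Proof.* We claim that $Q=Q^k(Z)$ determines both $k$ and $Z\in S_{k,p}$. First, $Z^k$ is the last point of the line $Q+\mathbb Rv_p$ in the cell of $p$, and $w(Z)=w(Q)$.

Walk backward from $Z^k$ in direction $-v_p$. If the walk leaves the open cell before reaching weight $w(Q)$, then by Lemma 2(a,b) it does so exactly at $Z^{k-1}$. The other open cell adjacent to this point identifies the direction of step $k-1$. Continuing until the weight equals $w(Q)$ recovers $Z$ and $k$.

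Now partition each $S_{k,p}$ according to the sequence of pairs and walls. By Lemma 2(c), the map $Z\mapsto Q^k(Z)$ preserves volume on each piece. By the claim, the images of all pieces, over all $k$, are disjoint. Changing variables and summing proves the inequality. ∎

An *epoch* from $Z$ consists of $k$ greedy steps, the last of which is lengthened by $u$. Here $k$ is uniform in $[N]$ and $u$ is uniform in $[0,\delta]$. Algorithm 1 performs $R$ epochs and then continues greedily. For later use, we allow $N=N(w(Z))$ to depend on the weight at the start of the epoch. All densities below refer to the event that there has been no early return, so they may have mass less than one.

**Lemma 4 (Overshooting lowers the density).** *Suppose that an epoch starts at a random state of positive weight whose density at $Z$ is at most $f(w(Z))$. Then its final state has a density, whose value at $Z'$ is at most*
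$$\frac{mn}{\delta}\int_0^{w(Z')}\frac{f(s)}{N(s)}\,ds .$$

*Proof.* Put $h=f/N$ on $(0,\infty)$ and $h=0$ elsewhere. The starting state is almost surely generic. If step $k$ uses $p$, the final state is $Z'=Q^k+(a+u)v_p$, where $a=w(Z^k)-w(Z)\ge0$ does not depend on $u$.

Let $F\ge0$ be measurable. We enlarge the range of $a+u$ to $[0,\infty)$, use $w(Q^k)=w(Z)$, and apply Lemma 3:

$$
\begin{aligned}
\mathbb E F(Z')&\le\frac1\delta\sum_p\sum_{k\ge1}\int_{S_{k,p}}h(w(Q^k))\int_0^\infty F(Q^k+sv_p)\,ds\,dZ\\
&\le\frac1\delta\sum_p\int_H h(w(Q))\int_0^\infty F(Q+sv_p)\,ds\,dQ\\
&=\frac{mn}\delta\int_HF(Z')\int_0^\infty h(w(Z')-s)\,ds\,dZ'.
\end{aligned}
$$

The last line uses the translation $Z'=Q+sv_p$ for each of the $mn$ pairs. ∎

It remains to bound the initial density and the available volume. The following quantity sharpens the volume bound when it is positive. The main theorem also applies when it is zero.

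**Definition 3 (Error-bound constant).** If the game has a unique equilibrium $z^*$, let
$$\mu_A=\inf_{z\ne z^*}\frac{\psi(z)}{\|z-z^*\|_1}.$$
Otherwise let $\mu_A=0$, with $1/0=\infty$.

Hoffman (1952) proved that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applying this to the inequalities $(Ay)_i\le(A^\top x)_j$ on $K$ shows that $\mu_A>0$ whenever the equilibrium is unique. Also $\mu_A\le1$, since $\psi$ is 1-Lipschitz in the $\ell_1$ norm.

Let $P=\pi(K)$ and $r=\dim P$, so that $r\le2\operatorname{rank}(A)$. The slices of $H_A$ of constant weight are parallel $r$-dimensional spaces. We normalize their volume by $\operatorname{vol}(P)=1$, and take $dZ$ to be slice volume times $dw$.

**Lemma 5 (Volume estimates).**

*(a) The density of $Z_0$ is at most $e(m+n)^r\,\mathbf 1_{[1,2]}(w)$.*

*(b) For every $w>0$, the set $\{w\pi(z):z\in K,\ w\psi(z)\le3\}$ has volume at most $\min\{w,6/\mu_A\}^r$.*

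*Proof.* (a) The density $g(q)$ of $\pi(z_0)$ is proportional to the volume of the fiber $K\cap\pi^{-1}(q)$. Put $\lambda=1/(m+n)$. For $q,q'\in P$, the fiber over $(1-\lambda)q+\lambda q'$ contains a translate of $(1-\lambda)$ times the fiber over $q$. Hence
$$g\ge(1-\lambda)^{m+n-2}g(q)\ge g(q)/e$$
on the set $(1-\lambda)q+\lambda P$, which has volume $\lambda^r$. As $\int g=1$, we get $g(q)\le e(m+n)^r$. The density of $Z_0$ is $w^{-r}g(Z/w)\mathbf 1_{[1,2]}(w)$.

(b) The set lies in $wP$, which has volume $w^r$. If $\mu_A>0$, its profiles also satisfy $\|z-z^*\|_1\le3/(w\mu_A)$. A vector in $\mathbb R^k$ with coordinate sum zero and $\ell_1$ norm at most $\rho$ belongs to $\frac\rho2(\Delta_k-\Delta_k)$. So the set lies in a translate of $\frac3{2\mu_A}(P-P)$. Rogers and Shephard (1957) proved that every $r$-dimensional convex body satisfies $\operatorname{vol}(P-P)\le\binom{2r}r\operatorname{vol}(P)$. Since $\binom{2r}r\le4^r$, the bound follows. ∎

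**Theorem 1 (Last-iterate convergence).** *Let $A\in[0,1]^{m\times n}$ and $\beta\in(0,1)$, and suppose that*
$$T\ge R\ge2\operatorname{rank}(A)\,\ln\!\Big((m+n)\min\{T,6/\mu_A\}\Big)+\ln\frac e\beta .$$
*Then, with probability at least $1-\beta$, Algorithm 1 returns a profile with*
$$\psi(z_T)\le\frac{45\,mnR}{T}.$$

*Proof.* An early return has gap zero, so we consider the other outcomes. Let $c=e(m+n)^r$. By Lemma 5(a) and $R$ applications of Lemma 4, the state after $R$ epochs has density at most
$$c\left(\frac{mnR}{N}\right)^R\frac{w^{R-1}}{(R-1)!}.$$

Call its weight $W$, and set $\omega=N/(e^2mn)\le T$. By (3), Lemma 5(b) bounds the volume available on each slice. Integrating over $w\le\omega$ and using $R!\ge(R/e)^R$ gives

$$
\Pr[W\le\omega]\le c\min\{T,6/\mu_A\}^r\,\frac{(mnR\omega/N)^R}{R!}\le c\min\{T,6/\mu_A\}^r\,e^{-R}\le\beta .
$$

The epochs end by iteration $RN\le T$, and the weight never decreases. If $W>\omega$, then (3) and $N\ge T/(2R)$ yield
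$$\psi(z_T)\le\frac3\omega\le\frac{6e^2mnR}{T}\le\frac{45\,mnR}T. \qquad ∎$$

The conclusion is trivial unless $T\ge mn\ge m+n$. Taking $\beta=1/T$ therefore gives the rate $\mathcal O(mn\operatorname{rank}(A)\log T/T)$, both with high probability and in expectation, without knowledge of $\mu_A$.

If the equilibrium is unique and $\beta$ is fixed, $R$ can be chosen independently of $T$. The rate is then
$$\mathcal O\!\left(\frac{mn\operatorname{rank}(A)}T\log\frac{m+n}{\mu_A}\right).$$

**Corollary 1 (Adaptive epochs).** *Let $D=2\operatorname{rank}(A)$. Initialize as in Algorithm 1 and run epochs indefinitely, with $\delta=1$ and $N(w)=\lceil mnw/D\rceil$. For every $\beta\in(0,1)$, with probability at least $1-\beta$, all $T\ge1$ satisfy*
$$\psi(z_T)=\mathcal O\!\left(\frac{mn\Lambda^2}{DT}\right),\qquad\text{where }\Lambda=D\ln((m+n)T)+\ln\frac1\beta .$$

*Proof.* Put $c=e(m+n)^D$. By Lemma 4 and induction, the density after $\ell\ge1$ epochs vanishes for $w<1$. For $w\ge1$ it is at most
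$$cD\,\frac{(D\ln w)^{\ell-1}}{(\ell-1)!}\le cD\,3^{1-\ell}w^{3D}.$$
The state lies in $wP$, so its weight $W_\ell$ satisfies $\Pr[W_\ell\le\omega]\le cD\,3^{1-\ell}\omega^{5D}$.

For each $\ell$, choose $\omega$ to make this bound equal to $\beta2^{-\ell}$. With probability at least $1-\beta$, every completed epoch then satisfies $(3/2)^\ell\le3cDW_\ell^{5D}/\beta$.

On this event, suppose that $\ell$ epochs are complete at iteration $T$. Then
$$\ell+2=\mathcal O\!\Big(D\ln((m+n)w_T)+\ln\tfrac1\beta\Big),\qquad G(Z_T)\le\ell+2,\qquad T\le\frac{2(\ell+1)mnw_T}{D}.$$
If $w_T\le T$, then $\ell+2=\mathcal O(\Lambda)$ and $\psi(z_T)\le2mn(\ell+2)^2/(DT)$. If $w_T>T$, then $\ell+2=\mathcal O(\Lambda w_T/T)$, so $\psi(z_T)=\mathcal O(\Lambda/T)$. ∎

## 4 Limits and Extensions

**The effect of the line search.** We first verify the example from the introduction. Since the supremum $\kappa_A$ lies in $(0,\infty]$, the example shows that the theorem stated for AGFP needs further hypotheses.

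**Observation 2 (AGFP can stall).** *On game (1), start AGFP at $x_0=y_0=(4,1,2,0,7)/14$, with lexicographic tie-breaking and any $\delta\le1/3$. Then $\psi(z_t)>2/7$ for all $t$.*

*Proof.* At a symmetric profile, the players have the same best responses and $\psi=\max_i(Bx)_i$. Suppose that
$$x=\tfrac{1-\lambda}{7}(4,1,2,0,0)+\lambda e_5,\qquad0<\lambda\le\tfrac12 .$$
Then $\psi=(2+5\lambda)/7$ and the best responses are 2 and 4, so action 2 is chosen.

Along the segment toward $e_2$, rows 1, 2 and 5 never beat row 4. Row 4 earns $(1-\eta)\psi+2\eta/7$, which decreases strictly. Row 3 earns $(1-\eta)(\psi-\frac57(1-\lambda))+\eta$, which increases strictly. The unique minimizer is their crossing point, $\eta=(1-\lambda)/(2-\lambda)\ge1/3$.

The next iterate has the same form, with actions 1, 2, 3 shifted cyclically and $\lambda$ replaced by $\lambda/(2-\lambda)$. The game is invariant under this shift, and actions 1, 2, 3 all precede 4, so the argument repeats. ∎

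**The effect of the horizon.** The rate $1/T$ is optimal in each game with a unique equilibrium, unless that equilibrium is pure.

**Theorem 2 (No acceleration).** *Suppose that the equilibrium $z^*$ is unique and has $\ell_1$ distance $\rho>0$ from the set of pure profiles. Every run with $z_0\ne z^*$ satisfies*
$$\frac1{\psi(z_T)}\le\frac1{\psi(z_0)}+\frac{2T}{\mu_A\rho}.$$

*Proof.* Consider a step $z'=(1-\eta)z+\eta(e_i,e_j)$. Evaluating row $i$ and column $j$ at $z'$ gives $\psi(z')\ge(1-\eta)\psi(z)$. No pure profile is an equilibrium, so the gap stays positive even if $\eta=1$. The identity
$$\eta\big((e_i,e_j)-z^*\big)=(z'-z^*)-(1-\eta)(z-z^*)$$
now gives $\eta\rho\le2\psi(z')/\mu_A$. Therefore
$$\frac1{\psi(z')}=\frac{1-\eta}{\psi(z')}+\frac\eta{\psi(z')}\le\frac1{\psi(z)}+\frac2{\mu_A\rho}.$$
Summing over the steps proves the claim. ∎

**The effect of the dimension.** A factor linear in the larger dimension is also unavoidable, whatever the stepsizes and the tie-breaking.

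**Theorem 3 (Dimension lower bound).** *For every $m\ge3$, there is an $m\times3$ game in which every run from a non-equilibrium profile satisfies*
$$\frac1{\psi(z_T)}\le\frac{90\,T}m+C,$$
*where $C$ depends only on $m$ and $z_0$.*

*Proof.* Let $a_1,\dots,a_m$ and $b_1,b_2,b_3$ be the vertices of a regular $m$-gon and an equilateral triangle on the unit circle. Set $A_{ij}=(1+\langle a_i,b_j\rangle)/2$.

For a profile with weight $w$, put $Y=wy$ and $q=\sum_jY_jb_j$. Since $\sum_jb_j=0$, we have $\min_jV_j\le w/2$. Hence
$$G\ge\tfrac12\max_i\langle a_i,q\rangle\ge|q|/4.\tag{5}$$
In particular, pure profiles have gap at least $1/4$. By starting after the last step with $\eta_t=1$, if there is one, we may assume that all stepsizes are below 1. The run then has a representation by states. By Lemma 1, $G_t=G(Z_t)$ is nondecreasing.

Let $M$ be the median of $Y_1,Y_2,Y_3$. We have $\langle q,b_j\rangle=(3Y_j-w)/2$, and the median of these three inner products lies in $[-|q|/2,|q|/2]$. Thus
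$$w\le3M+|q|\le3M+4G.\tag{6}$$

During a step with pair $(i,j)$, the median grows at unit rate on the interval where $Y_j$ lies between the other two coordinates. Elsewhere it is constant. Suppose that the part of this interval within the cell has length $d>0$ and runs from $q$ to $q'=q+db_j$. Then $q\ne0$, since otherwise $Y_j$ would become the largest coordinate at once.

Because $j$ is a median index at $q$, we have $|\det(q,b_j)|\ge\frac{\sqrt3}2|q|$. Because row $i$ is a best response at both $q$ and $q'$, they lie in a common cone of angle $2\pi/m$. Therefore
$$\tfrac{\sqrt3}2\,d\,|q|\le|\det(q,q')|\le\tfrac{2\pi}m|q||q'|,$$
and (5) gives $d\le30G_T/m$.

By Lemma 1, the parts of steps beyond their cells have total length at most $G_T/\gamma_A$. Hence
$$M_T\le\frac{w_0}2+\frac{30\,TG_T}m+\frac{G_T}{\gamma_A}.$$
Substituting in (6) and dividing by $G_T\ge G_0$, we obtain
$$\frac1{\psi(z_T)}\le\frac{90\,T}m+\frac3{2\psi(z_0)}+\frac3{\gamma_A}+4. \qquad ∎$$

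**Perturbing the scores.** Linear dependence on the dimension is attainable in every game if the best responses may be slightly biased. Modify Algorithm 1 by omitting the overshoots. Instead, after initialization and after each marked iteration, replace the state $(U,V,w)$ by $(U-\xi,V+\zeta,w)$. All coordinates of $\xi$ and $\zeta$ are fresh independent exponential variables of mean 1. Actions and step lengths are computed from the perturbed state, and the profile is updated as before.

**Theorem 4 (Perturbed scores).** *Let $\beta\in(0,1)$ and $T\ge R\ge(m+n)\ln T+\ln(2/\beta)$. With probability at least $1-\beta$, the perturbed algorithm satisfies $\psi(z_T)\le300R/T$.*

*Proof.* Take $H=\mathbb R^{m+n+1}$. We first show that an epoch turns a density bound $f(w)$ into the bound $2\hat f(w)/N$, where $\hat f(w)=\int_0^wf$.

For $F\ge0$, put $\bar F(Z)=\mathbb EF(Z+(-\xi,\zeta,0))$. Let $E_p(Q)$ be the last point of $Q+\mathbb Rv_p$ in the cell of $p$. By Lemma 3,
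$$N\,\mathbb EF(Z')\le\sum_p\int f(w(Q))\,\bar F(E_p(Q))\,dQ.\tag{7}$$
Each integral ranges over points $Q=E-sv_p$ with $s\ge0$, where $E$ lies on exactly one wall and $v_p$ leaves the open cell of $p$ at $E$.

Consider the exits $E$ at which row $a$ becomes the best response. Each of them determines its pair $p=(i,j)$ and lies on the graph
$$\Gamma_a=\{U_a=\max_{i\ne a}U_i\}.$$
Let $dE$ be Lebesgue measure in all coordinates except $U_a$. The map $(E,s)\mapsto E-sv_p$ has absolute Jacobian $A_{aj}-A_{ij}\le1$. So these exits contribute at most $\int_{\Gamma_a}\hat f\,\bar F\,dE$ to (7).

By memorylessness of $\xi_a$, raising $U_a$ by $b\ge0$ leaves $\bar F$ at least $e^{-b}$ times as large. Integrating over $b$ gives
$$\int_{\Gamma_a}\hat f\,\bar F\,dE\le\int_{\{U_a>\max_{i\ne a}U_i\}}\hat f\,\bar F\,dZ .$$
The regions on the right are disjoint. All row exits together therefore contribute at most $\int_H\hat f\bar F=\int_H\hat fF$, where the equality holds because perturbations are translations that preserve $w$. Column exits obey the same bound, which proves the claim.

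The initial density is at most $\mathbf 1_{[1,2]}(w)$. After $R$ epochs, the density is thus at most $(2/N)^Rw^{R-1}/(R-1)!$.

We may assume $T>300R$. Each score receives $R+1$ perturbations. By Markov's inequality, their sum $S$ satisfies
$$\Pr[S>4R]\le e^{-2R}\,\mathbb Ee^{S/2}=2^{R+1}e^{-2R}\le2e^{-R}.$$
Let $\mathcal E$ be the event that all $m+n$ sums are at most $4R$. Neither greedy steps nor perturbations increase $G$, so on $\mathcal E$ we have $w_T\psi(z_T)\le2+8R\le10R$.

Put $\omega=T/(4e^2)$. On $\mathcal E$, the scores of a state of weight at most $\omega$ lie in a fixed cube of side $\omega+4R\le T$. Since $NR\ge T/2$, the probability that $\mathcal E$ holds and the last epoch ends with weight at most $\omega$ is at most
$$T^{m+n}\frac{(2\omega/N)^R}{R!}\le T^{m+n}e^{-R}.$$
The total failure probability is at most $(T^{m+n}+2(m+n))e^{-R}\le\beta$. In all other outcomes, $\psi(z_T)\le10R/\omega\le300R/T$. ∎

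## 5 Discussion and Future Work

A random start and logarithmically many overshoots let Fictitious Play keep its continuous-time rate, up to a logarithm, in every zero-sum game. With exact best responses, the optimal dependence on the dimension lies between $\max\{m,n\}$ and $mn\min\{m,n\}$, up to logarithms. The factor $mn$ comes from the sum over all pairs in Lemma 4, which is the natural place to seek an improvement. We also do not know whether the factor $\log T$ is necessary when equilibria are not unique.

Our opening example relies on a symmetric start. It leaves open whether the original line search converges in every game from a random start. Finally, our guarantees use randomness and exact arithmetic, and it would be interesting to obtain a deterministic or finite-precision version of Theorem 1.
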